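\documentclass[a4paper,10pt]{article}
\usepackage[british]{babel}
\usepackage{amsmath,amssymb,amsthm,enumitem,geometry}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Assumption}{Assumption}[section]
\numberwithin{equation}{section}
\setlist[enumerate]{label=\roman*)}
\newcommand{\indep}{\mathrel{\perp\!\!\!\perp}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\St}{\mathrm{St}}
\newcommand{\dpr}{d_{\mathrm{pr}}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\id}{\mathrm{id}}
\newcommand{\pto}{\xrightarrow{p}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\ran}{ran}
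\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{\Large\bf Conditional optimal transport recovers sufficient reductions without regularity of the conditional law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
The SDR-COT estimator of Zeng and Bura learns a sufficient reduction by flow matching along a conditional optimal transport coupling. Its existing consistency theorems assume a regular true velocity and uniform convergence of the empirical criterion. We remove both assumptions. Over an explicit velocity class, every consistent empirical coupling yields an asymptotically sufficient reduction, for Euclidean or Hilbert-valued data with finite second moments. The central subspace is recovered whenever the covariate is Euclidean and has a density. For Euclidean responses and a Gaussian source, the square root of the loss of any Borel velocity bounds the Wasserstein information loss of any representation. Both the exponent and the dependence on dimension are optimal, and a quadratic margin condition follows with no smoothness of the link. In infinite dimensions we find the threshold for identification: response Lipschitz constants of order $1/t$ suffice, and every envelope $\omega(t)/t$ with $\omega(t)\to\infty$ fails.
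\end{abstract}

\section{Introduction}

Sufficient dimension reduction (SDR) looks for a few linear functions $B^*X$ of a covariate such that
\[
    Y\indep X\mid B^*X .
\]
The smallest range of such a $B$ is the central subspace \cite{Li91,Li18}. A nonlinear version of the problem replaces this subspace by a $\sigma$-algebra \cite{LLC13}. When the conditional law is smooth and the data are Euclidean, the central subspace can be estimated by kernel and semiparametric methods \cite{Xia07,MaZhu13}.

Several recent methods fit a generative model of $Y$ given the reduction. GenSDR \cite{XYH25} uses stochastic interpolation, and its exhaustiveness theorem assumes continuous velocities and a well-posed flow. FlowSDR \cite{DMAL26} uses normalising flows, and its consistency proof assumes a uniform law of large numbers. Zeng and Bura \cite{ZB26} introduced SDR-COT, which also handles Hilbert-valued responses. It joins a reference variable $Y_0$ to the response by conditional optimal transport \cite{CCG16,HHT25}. It then regresses the displacement on time, the reduction and the current position, as in flow matching \cite{Lip23}. We write $Q(B,u)$ for the population loss of a velocity field $u$.

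The work of Zeng and Bura is the starting point of this paper, and to our knowledge it contains the only consistency results for SDR-COT. Their Theorem~6.1, for Euclidean responses, requires a compact and correctly specified class of velocities that are Lipschitz in the response uniformly in time. They verify this regularity for strongly log-concave conditional laws. It fails for a binary response. Their Theorem~6.2, for Hilbert-valued responses, requires Gaussian Sobolev velocities and $L^r$ bounds on the interpolating densities. Their Theorem~6.3, for growing projections, assumes that wrong subspaces have uniformly positive loss. All three theorems assume uniform convergence of the empirical criterion. The authors list verifiable empirical-process and margin conditions among their open problems.

The usual way to turn a flow-matching loss into a statement about laws is Gr\"onwall's inequality, which costs a factor $\exp\int\Lip(u_t)\,dt$ \cite{BDD24}. For general conditional laws the true velocity has Lipschitz constant of order $1/t$, so this factor is infinite. Moreover, when the interpolating laws have disconnected supports, a single field can fit unrelated motions on different components \cite{HCD25}. We therefore do not solve any flow. We use the fact that all conditional interpolations start from the same law, so that at small times they must pass through the same, or nearby, points. This gives three results.

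The first is a consistency theorem with no regularity assumption on the conditional law (Theorem~\ref{thm:main}). Let the velocities be $K/t$-Lipschitz in the response and $\Lambda_n$-Lipschitz in the reduction, where $K$ is an explicit constant, $\Lambda_n\to\infty$ and $\Lambda_n^{\max\{d,2\}}=o(n)$. Then consistency of the empirical coupling, which is proved in \cite{ZB26}, already implies asymptotic sufficiency of the estimator. It implies convergence to the central subspace if $X$ is Euclidean with a density, and convergence of the sufficient predictors if $X$ is a Gaussian random function. Discrete and multimodal responses are included, as are infinite-dimensional scale models.

The second is a quantitative identification inequality (Theorem~\ref{thm:quant}). For a standard Gaussian source on $\R^m$ and $\Var(Y)\le1$, every Borel representation $R$ and every Borel field $u$ satisfy
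\begin{equation}\label{eq:intro}
    \E\,W_1\bigl(\PP_{Y\mid X},\PP_{Y\mid R(X)}\bigr)\le C\,m^{1/4}\,Q(R,u)^{1/2},
\end{equation}
where $C$ depends only on the time truncation. Neither exponent can be improved. Under a condition on the covariate density alone, this yields the margin condition $Q(B,u)\ge c\,\dpr(B,B_0)^2$. Theorem~\ref{thm:general} draws the statistical consequences. It contains Theorems~6.1 and~6.2 of \cite{ZB26} with their Lipschitz and Sobolev hypotheses deleted, and adds an error bound.

The third is a threshold in infinite dimensions. Fields with $t\Lip(u_t)$ bounded identify sufficient representations for every law (Theorem~\ref{thm:qual}). If the bound is allowed to diverge as $t\downarrow0$, however slowly, there is a law for which every subspace has zero loss (Theorem~\ref{thm:counter}).

Section~\ref{sec:setup} fixes notation. Section~\ref{sec:dyn} studies the Monge interpolation at small times, and Section~\ref{sec:ident} proves the population results. Section~\ref{sec:stat} contains the statistical theory and Section~\ref{sec:sharp} the examples showing sharpness. Section~\ref{sec:concl} states what remains open. Two auxiliary lemmas are proved in Appendix~\ref{app}.

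\section{Background and setup}\label{sec:setup}

\subsection{Notation}

The spaces $\cX$ and $\cY$ are separable Hilbert spaces, with norms written $|\cdot|$. We put $\Var(Y)=\E|Y-\E Y|^2$ and $\dtv(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$, and $W_p$ is the $p$-Wasserstein distance. The set of linear isometries $B:\R^d\to\cX$ is $\St(\cX,d)$. It carries the projection distance
\[
    \dpr(B,B')=(2d)^{-1/2}\|BB^*-B'B'^*\|_{\mathrm{HS}} .
\]
A time truncation $\tau\in(0,1)$ is fixed throughout, and
\[
    \bar t=1-\tau,\qquad t_*=\min\{\bar t,1/2\},\qquad K_\tau=\max\{1,\bar t/\tau\}.
\]
Probabilities of events not known to be measurable are outer probabilities.

\subsection{Conditional optimal transport and flow matching}

Let $\eta$ be the law of $X$, let $\nu_x$ be the conditional law of $Y$ given $X=x$, and let $\rho$ be the source law on $\cY$. The next assumption is in force everywhere.

\begin{Assumption}\label{ass:basic}
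The laws of $X$ and $Y$ and the source $\rho$ have finite second moments. Either $\cY=\R^m$ and $\rho$ has a Lebesgue density, or $\rho$ is a nondegenerate Gaussian measure.
\end{Assumption}

Under this assumption there is a $\rho$-a.e.\ unique quadratic optimal map from $\rho$ to any law with finite second moment. Its graph is monotone on a set of full measure \cite[Section~6.2]{AGS05}. In $\R^m$ it is the gradient of a convex function \cite{Bre91}. The optimal maps $T_x$ from $\rho$ to $\nu_x$ have a version that is jointly Borel in $(x,y)$ \cite[Proposition~3.8]{HHT25}. With $Y_0\sim\rho$ independent of $X$, set
\[
    Y_1=T_X(Y_0),\qquad V=Y_1-Y_0,\qquad Y_t=Y_0+tV .
\]
Then $(X,Y_1)$ has the law of $(X,Y)$. Let $\mu_t^x$ be the conditional law of $Y_t$ given $X=x$, and let $\gamma^\star$ be the law of $(X,Y_0,X,Y_1)$.

A \emph{representation} is a Borel map $R:\cX\to\R^d$. A \emph{field} is a Borel map $u:(0,\bar t\,]\times\R^d\times\cY\to\cY$. The SDR-COT criterion and its truncated version are
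\[
    Q(R,u)=\int_0^{\bar t}\E|V-u(t,R(X),Y_t)|^2dt,\qquad
    q(R,u)=\int_0^{\bar t}\E\bigl[1\wedge|V-u(t,R(X),Y_t)|\bigr]dt .
\]
Note that $q\le Q^{1/2}$. When $R=B^*$ we write $B$ in place of $R$.

\subsection{Measuring insufficiency}

Given $R$, let $X'$ be a conditionally independent copy of $X$ given $R(X)$, with $(X,X')$ independent of $Y_0$. In particular $R(X')=R(X)$ a.s. Define
\[
    \Delta_p(R)=\bigl(\E|T_X(Y_0)-T_{X'}(Y_0)|^p\bigr)^{1/p},\qquad p=1,2 .
\]
We also regard $G(x)=T_x$ as an element of the separable Banach space $L^1(\rho;\cY)$, so that $\Delta_1(R)=\E\|G(X)-G(X')\|$.

\begin{Lemma}\label{lem:delta}
\begin{enumerate}
\item For $p=1,2$, $\E\,W_p^p(\PP_{Y\mid X},\PP_{Y\mid R(X)})\le\Delta_p(R)^p$.
\item There is a Borel map $h$ with $\E\|G(X)-h(R(X))\|\le\Delta_1(R)$.
\item The following are equivalent: $Y\indep X\mid R(X)$; $\Delta_1(R)=0$; $G(X)$ is a.s.\ a Borel function of $R(X)$.
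\item Let $X_n'$ be the copy associated with $R_n$. If $T_X(Y_0)-T_{X_n'}(Y_0)\to0$ in probability, then $\Delta_2(R_n)\to0$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Given $X$, the pair $(T_X(Y_0),T_{X'}(Y_0))$ couples the two laws in i). For ii), take $h(R(X))=\E[G(X)\mid R(X)]$ and apply Jensen's inequality. In iii), the last two statements are equivalent by ii), and they imply the first by i). The first gives $\nu_X=\nu_{X'}$ a.s., and hence $G(X)=G(X')$ by uniqueness of optimal maps. In iv), both terms have the law of $Y$, so the squared differences are uniformly integrable.
\end{proof}

\section{Monge dynamics near the source}\label{sec:dyn}

The first lemma is the classical Lipschitz bound for the Yosida approximation of a monotone operator, written in the variables of the interpolation. It needs no assumption on the target.

\begin{Lemma}\label{lem:velocity}
Let $T$ be an optimal map with source $\rho$. There is a continuous map $v:(0,1)\times\cY\to\cY$ such that $\Lip v(t,\cdot)\le K_\tau/t$ for $t\le\bar t$ and
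\[
    v\bigl(t,(1-t)y+tT(y)\bigr)=T(y)-y\qquad\text{for $\rho$-a.e.\ $y$ and all }t\in(0,1).
\]
For such $y$, every $y_1\in\cY$ and every $t\le\bar t$,
\begin{equation}\label{eq:cancel}
    \bigl|y_1-y-v(t,(1-t)y+ty_1)\bigr|\le(1+K_\tau)\,|y_1-T(y)| .
\end{equation}
\end{Lemma}

\begin{proof}
Extend the monotone part of the graph of $T$ to a maximal monotone set. By Minty's theorem \cite{Min62}, each $z\in\cY$ equals $(1-t)y+tw$ for some pair $(y,w)$ in this set. Put $v(t,z)=w-y$. If $(a,b)$ is the difference of two such pairs, then $\langle a,b\rangle\ge0$, so
\[
    |(1-t)a+tb|^2\ge\min\{t,1-t\}^2(|a|^2+|b|^2)\ge\min\{t,1-t\}^2|b-a|^2 .
\]
Thus $v(t,\cdot)$ is well defined and $1/\min\{t,1-t\}$-Lipschitz. Continuity in $t$ follows from the identity $v(t',z+(t'-t)v(t,z))=v(t,z)$. Finally, replacing $T(y)$ by $y_1$ moves the argument of $v$ by $t|y_1-T(y)|$, which gives \eqref{eq:cancel}.
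\end{proof}

The following condition will allow us to use arbitrary Borel fields. It is empty in finite dimensions. It is implied by the $L^r$ compression condition in \cite[Assumption~6.4]{ZB26}, and it holds if $\nu_x\ll\rho$ for $\eta$-a.e.\ $x$.

\begin{Assumption}\label{ass:dom}
Either $\dim\cY<\infty$, or for $\eta$-a.e.\ $x$ there is $t_x\in(0,1]$ with $\mu^x_{t_x}\ll\rho$.
\end{Assumption}

\begin{Lemma}\label{lem:tv}
Under Assumption~\ref{ass:dom}, the law of $(X,Y_t)$ converges in total variation to $\eta\otimes\rho$ as $t\downarrow0$.
\end{Lemma}

\begin{proof}
By dominated convergence it is enough to fix $x$. Write $T=T_x$, $F_t=(1-t)\id+tT$ and $\mu_t=(F_t)_\#\rho$.

Suppose that $\cY=\R^m$, and let $f$ be the density of $\rho$. On a Borel set $O$ of full $\rho$-measure, monotonicity gives $|F_t(y)-F_t(y')|\ge(1-t)|y-y'|$. Hence, for nonnegative Borel $k$,
\begin{equation}\label{eq:expand}
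    \int_Ok(F_t(y))\,dy\le(1-t)^{-m}\int k(z)\,dz .
\end{equation}
Choose a continuous, compactly supported $\tilde f\ge0$ with $\|f-\tilde f\|_{L^1}\le\eps$. Choose $b$ with $\rho(|T-\id|>b)\le\eps$, and put $\tilde f_t(z)=(1-t)^{-m}\sup_{|y-z|\le tb}\tilde f(y)$. By \eqref{eq:expand}, $\mu_t(A)\le2\eps+\int_A\tilde f_t$ for each Borel set $A$. Since $\tilde f_t\to\tilde f$ in $L^1$, we obtain $\limsup_{t\downarrow0}\dtv(\mu_t,\rho)\le3\eps$.

Suppose now that $\rho$ is Gaussian and $\mu_{t_x}\ll\rho$. The map $F_{t_x}$ is optimal, so after rescaling time we may take $t_x=1$. We use the fact that entropy relative to a log-concave measure on a separable Hilbert space is convex along $W_2$-geodesics \cite[Section~9.4]{AGS05}. Applying it to restrictions of the transport is a standard way to bound densities \cite[Chapter~19]{Vil09}.

For $b\ge1$ let $O_b=\{y:(d\mu_1/d\rho)(T(y))\le b\}$. Then $\rho(O_b)\to1$ as $b\to\infty$. Given a Borel set $A$, put $C=O_b\cap F_t^{-1}(A)$ and $\alpha=\rho(C)$. If $\alpha>0$, let $\rho_C=\rho(\cdot\mid C)$. We have $\rho_C\le\rho/\alpha$ and $T_\#\rho_C\le b\rho/\alpha$, and $T$ induces the unique optimal coupling of these two measures. The measure $(F_t)_\#\rho_C$ is concentrated on $A$. Therefore
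\[
    -\log\rho(A)\le\operatorname{Ent}\bigl((F_t)_\#\rho_C\mid\rho\bigr)\le(1-t)\log\frac1\alpha+t\log\frac b\alpha ,
\]
that is, $\alpha\le b^t\rho(A)$. It follows that $\dtv(\mu_t,\rho)\le1-\rho(O_b)+b^t-1$. Let $t\downarrow0$ and then $b\to\infty$.
\end{proof}

For a Euclidean Gaussian source there is a quantitative version, with constants that do not depend on the dimension.

\begin{Lemma}\label{lem:gauss}
Let $\xi\sim\cN(0,I_m)$. Let $\psi:\R^m\to\R$ be convex and differentiable at $0$, with $\nabla\psi(0)=0$. Put $g=\nabla\psi$ and $\beta=\E\langle\xi,g(\xi)\rangle\in[0,\infty]$. Then
\[
    \E|g(\xi)|\le3\beta,\qquad\dtv\bigl(\mathrm{Law}(\xi+g(\xi)),\cN(0,I_m)\bigr)\le3\beta .
\]
\end{Lemma}

\begin{proof}
Normalise $\psi(0)=0$. Then $\psi$ and its convex conjugate $\psi^*$ are nonnegative, and $\psi(\xi)+\psi^*(g(\xi))=\langle\xi,g(\xi)\rangle$. If $\xi'$ is an independent copy of $\xi$, Fenchel's inequality gives $\langle\xi',g(\xi)\rangle_+\le\psi(\xi')+\psi^*(g(\xi))$. Taking expectations,
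\[
    (2\pi)^{-1/2}\,\E|g(\xi)|\le\beta .
\]
Next let $Z=\xi+g(\xi)$, let $\phi$ be the standard normal density, and let $J=(\id+\partial\psi)^{-1}$. The map $\id+g$ does not decrease distances, so as in \eqref{eq:expand} we have $\PP(Z\in A)\le\int_A\phi(J(z))\,dz$. Thus $Z$ has a density $f$, and $f(Z)\le\phi(\xi)$ a.s. The total variation distance equals $\E(1-\phi(Z)/f(Z))_+$, and so it is at most
\[
    \E\bigl[1-e^{-\langle\xi,g(\xi)\rangle-|g(\xi)|^2/2}\bigr]
    \le\beta+\E\bigl[1\wedge\tfrac12|g(\xi)|^2\bigr]
    \le\beta+\frac{\E|g(\xi)|}{\sqrt2}\le(1+\sqrt\pi)\beta .\qedhere
\]
\end{proof}

\section{Identification by the population criterion}\label{sec:ident}

\subsection{Euclidean responses}

The next theorem places no condition on the representation, the field or the conditional laws. Its proof balances the oscillation of a convex gradient on a small window against an error that grows as the window shrinks. A balance of this kind also underlies stability estimates for Brenier maps \cite{DM23,WW26}. Those estimates start from a distance between the targets, whereas ours starts from the loss.

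\begin{Theorem}[Quantitative identification]\label{thm:quant}
Let $\cY=\R^m$ and $\rho=\cN(\bar y,\Sigma)$, and let $\lambda>0$ be the least eigenvalue of $\Sigma$. Put
\[
    M=\E\langle\Sigma^{-1}(Y_0-\bar y),Y_1\rangle,\qquad\text{so that}\qquad0\le M\le\bigl(\tr(\Sigma^{-1})\Var(Y)\bigr)^{1/2}.
\]
For every representation $R$ and every field $u$ with $Q=Q(R,u)<\infty$,
\begin{equation}\label{eq:quant}
    \E\,W_1\bigl(\PP_{Y\mid X},\PP_{Y\mid R(X)}\bigr)\le\Delta_1(R)\le236\sqrt{MQ}+8\sqrt{Q/t_*}+256\,Q/\sqrt\lambda .
\end{equation}
\end{Theorem}

\begin{proof}
The upper bound on $M$ is the Cauchy--Schwarz inequality. The first inequality in \eqref{eq:quant} is Lemma~\ref{lem:delta}.

\emph{Step 1: Gaussian windows.} Fix $0<\sigma<\sqrt\lambda$. Write $Y_0=A+\sigma\xi$, where $A\sim\cN(\bar y,\Sigma-\sigma^2I)$, $\xi\sim\cN(0,I_m)$ and $(X,X')$ are independent. For $\eta$-a.e.\ $x$, the map $T_x$ is Lebesgue-a.e.\ the gradient of a finite convex function on $\R^m$. Since $A$ has a density, a.s.\ the potentials for $X$ and $X'$ are differentiable at $A$, with gradients $T_X(A)$ and $T_{X'}(A)$.

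Condition on such a value $(X,X',A)=(x,x',a)$, and write $s=R(x)=R(x')$. Define
\[
    c=T_x(a),\qquad g(y)=T_x(a+\sigma y)-c,
\]
and define $c'$ and $g'$ in the same way from $x'$. Put
\[
    \delta=|c-c'|,\qquad\beta=\E_\xi\langle\xi,g(\xi)+g'(\xi)\rangle\ge0 .
\]
Both $g$ and $g'$ are of the form treated in Lemma~\ref{lem:gauss}. Hence
\begin{equation}\label{eq:osc}
    \E_\xi|g(\xi)|+\E_\xi|g'(\xi)|\le3\beta .
\end{equation}
Let $V'$ and $Y_t'$ be defined like $V$ and $Y_t$, with $X'$ in place of $X$, and put
\[
    \ell(t)=\E_\xi\bigl[|V-u(t,s,Y_t)|^2+|V'-u(t,s,Y_t')|^2\bigr],\qquad L=\int_0^{\bar t}\ell(t)\,dt .
\]
Averaging over $(X,X',A)$ gives $\E L=2Q$. Since $\E[\xi\mid X,Y_0]=\sigma\Sigma^{-1}(Y_0-\bar y)$, it also gives
\[
    \E\beta=2\,\E\langle\xi,T_X(Y_0)\rangle=2\sigma M .
\]
In particular $M\ge0$.

\emph{Step 2: the two interpolations meet.} Suppose that $\delta>24\beta$. Let $0<t\le\min\{t_*,\sigma/(4\delta)\}$, so that $k=t/(1-t)\le\sigma/(2\delta)$. Within the window,
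\[
    \frac{Y_t}{1-t}=a+kc+\sigma\Bigl(\xi+\frac k\sigma g(\xi)\Bigr),
\]
and the same formula holds for $Y_t'$ with $c'$ and $g'$. Apply Lemma~\ref{lem:gauss} to $(k/\sigma)g$ and to $(k/\sigma)g'$. The normal laws with means $a+kc$ and $a+kc'$ and covariance $\sigma^2I$ are at total variation distance at most $k\delta/(2\sigma)$. The conditional laws of $Y_t$ and $Y_t'$ are therefore at distance at most
\[
    \frac k\sigma\Bigl(3\beta+\frac\delta2\Bigr)\le\frac5{16}<\frac12 .
\]
Take a maximal coupling of these laws and lift it to the starting points by disintegration. We obtain $Z$ and $Z'$, each with law $\cN(a,\sigma^2I)$, such that with probability at least $1/2$,
\begin{equation}\label{eq:meet}
    (1-t)Z+tT_x(Z)=(1-t)Z'+tT_{x'}(Z').
\end{equation}
By \eqref{eq:osc} and Markov's inequality, $|T_x(Z)-c|+|T_{x'}(Z')-c'|\le\delta/2$ except with probability $6\beta/\delta<1/4$. So with probability at least $1/4$, both \eqref{eq:meet} and $|T_x(Z)-T_{x'}(Z')|\ge\delta/2$ hold. On this event the two displacements satisfy
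\[
    \bigl|(T_x(Z)-Z)-(T_{x'}(Z')-Z')\bigr|=\frac{|T_x(Z)-T_{x'}(Z')|}{1-t}\ge\frac\delta2 ,
\]
while $u(t,s,\cdot)$ takes one value at the common point \eqref{eq:meet}. The two squared residuals thus sum to at least $\delta^2/8$. Hence $\ell(t)\ge\delta^2/32$, and
\[
    L\ge\frac{\delta^2}{32}\min\Bigl\{t_*,\frac\sigma{4\delta}\Bigr\}.
\]

\emph{Step 3: averaging.} Whether or not $\delta>24\beta$, we have shown that
\[
    \delta\le24\beta+\sqrt{32L/t_*}+128L/\sigma .
\]
By \eqref{eq:osc}, $\Delta_1(R)\le\E[\delta+3\beta]$. Jensen's inequality now gives
\[
    \Delta_1(R)\le54\,\sigma M+8\sqrt{Q/t_*}+256\,Q/\sigma .
\]
For $a_1,a_2\ge0$, the infimum of $a_1\sigma+a_2/\sigma$ over $0<\sigma<\sqrt\lambda$ is at most $2\sqrt{a_1a_2}+a_2/\sqrt\lambda$. Since $2\sqrt{54\cdot256}<236$, this proves \eqref{eq:quant}.
\end{proof}

For $Q\le1$ the last term in \eqref{eq:quant} is at most a multiple of $Q^{1/2}$. For $Q>1$ we can use the trivial bound $\Delta_1(R)\le2\Var(Y)^{1/2}$. Consequently,
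\begin{equation}\label{eq:sqrt}
    \Delta_1(R)\le C\,Q(R,u)^{1/2}\qquad\text{for all }R\text{ and }u,
\end{equation}
where $C$ depends only on $\Sigma$, $\tau$ and $\Var(Y)$. If $\Sigma=I_m$ and $\Var(Y)\le1$, then $M\le\sqrt m$, and we obtain \eqref{eq:intro}.

\subsection{Hilbert-valued responses}

In infinite dimensions the conditional interpolations may be mutually singular at all positive times, so they need not meet. They do, however, pass within distance $o(t)$ of each other. This is enough for fields that are Lipschitz at scale $1/t$.

\begin{Theorem}[Uniform identification]\label{thm:qual}
Let $(R_n,u_n)$ be representations and fields with $q(R_n,u_n)\to0$. Suppose that one of the following holds:
\begin{enumerate}
\item Assumption~\ref{ass:dom};
\item $\rho$ is Gaussian, and there is $K<\infty$ with $\Lip u_n(t,s,\cdot)\le K/t$ for all $n$, $t$ and $s$.
\end{enumerate}
Then $\Delta_2(R_n)\to0$. In particular, in either case $Q(R,u)=0$ implies $Y\indep X\mid R(X)$.
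\end{Theorem}

\begin{proof}
Put $K=0$ in case i). Write $w_x=T_x-\id$. For a pair $(R,u)$ write $S=R(X)$ and $q_t=\E[1\wedge|V-u(t,S,Y_t)|]$. We claim that for each $\eps\in(0,1)$ there are $t_\eps\in(0,\bar t\,]$ and $N<\infty$, not depending on the pair, such that
\begin{equation}\label{eq:claim}
    \PP\bigl(|V-u(t,S,Y_0)|>2(K+1)\eps\bigr)\le3\eps+Nq_t/\eps,\qquad0<t\le t_\eps .
\end{equation}

In case i), Lemmas~\ref{lem:tv} and~\ref{lem:lusin} give $w_X(Y_t)\to w_X(Y_0)=V$ in probability as $t\downarrow0$. For small $t$, therefore,
\[
    \PP\bigl(|w_X(Y_t)-u(t,S,Y_t)|>2\eps\bigr)\le\eps+q_t/\eps .
\]
This event is determined by $(X,Y_t)$. By Lemma~\ref{lem:tv}, for small $t$ its probability changes by at most $\eps$ when $Y_t$ is replaced by $Y_0$. This proves \eqref{eq:claim} with $N=1$.

In case ii), we use the density of the Cameron--Martin space of $\rho$ in $\cY$. Choose $h_1,\dots,h_N$ in that space with $\PP(\min_j|V-h_j|>\eps)\le\eps$, and put $Z_j=Y_0-th_j$. By the Cameron--Martin formula, the law of $(X,Z_j)$ tends to $\eta\otimes\rho$ in total variation as $t\downarrow0$. This fact and Lemma~\ref{lem:lusin} give, for small $t$ and every $j$,
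\begin{align*}
    \PP\bigl(|w_X(Z_j)-V|>\eps\bigr)&\le\eps/N,\\
    \PP\bigl(|w_X(Z_j)-u(t,S,Z_j+tw_X(Z_j))|>\eps\bigr)&\le q_t/\eps+\eps/N .
\end{align*}
Outside these $2N+1$ exceptional events, choose $j$ with $|V-h_j|\le\eps$. Then
\[
    |Z_j+tw_X(Z_j)-Y_0|=t\,|w_X(Z_j)-h_j|\le2\eps t .
\]
The Lipschitz bound gives $|V-u(t,S,Y_0)|\le2\eps+2K\eps$, which proves \eqref{eq:claim}.

Since $q(R_n,u_n)\to0$, we can choose $t_n\in(0,t_\eps]$ such that the corresponding $q_{t_n}$ tend to zero. Inequality \eqref{eq:claim} holds equally with $X_n'$ in place of $X$, and the value $u_n(t_n,R_n(X),Y_0)$ is the same for both. Hence
\[
    \limsup_n\PP\bigl(|T_X(Y_0)-T_{X_n'}(Y_0)|>4(K+1)\eps\bigr)\le6\eps .
\]
As $\eps$ is arbitrary, Lemma~\ref{lem:delta} completes the proof.
\end{proof}

Zeng and Bura \cite[Section~4.2]{ZB26} prove that the true velocity factors through any sufficient representation. Theorem~\ref{thm:qual} supplies the converse, for nonlinear as well as linear representations. Under Assumption~\ref{ass:dom}, a representation $R$ is sufficient if and only if $\inf_uQ(R,u)=0$.

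\section{Statistical properties of linear SDR-COT}\label{sec:stat}

\subsection{From sufficiency to the central subspace}

As in \cite{ZB26}, the structural dimension $d$ is taken as known.

\begin{Assumption}\label{ass:central}
There is $B_0\in\St(\cX,d)$ with $Y\indep X\mid B_0^*X$. Its range is contained in every finite-dimensional subspace $F$ whose orthogonal projection $P_F$ satisfies $Y\indep X\mid P_FX$.
\end{Assumption}

By Lemma~\ref{lem:delta}, we may then take $G(x)=g(B_0^*x)$ for a Borel map $g$, which we call the link. The next result assumes nothing about $g$.

\begin{Proposition}\label{prop:subspace}
Let Assumption~\ref{ass:central} hold, and let $B_n\in\St(\cX,d)$.
\begin{enumerate}
\item If $\cX=\R^p$ and $X$ has a density, then $\Delta_1(B_n)\to0$ implies $\dpr(B_n,B_0)\to0$.
\item Suppose also that the density vanishes outside an open convex set $\Omega$ and is bounded away from zero on compact subsets of $\Omega$. Then there is $c>0$ such that $\Delta_1(B)\ge c\,\dpr(B,B_0)$ for all $B\in\St(\R^p,d)$.
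\item If $X$ is a Gaussian element of $\cX$, then $\Delta_1(B_n)\to0$ implies $\E|B_0^*X-\E[B_0^*X\mid B_n^*X]|^2\to0$.
\end{enumerate}
\end{Proposition}

\begin{proof}
Given a sequence $B_n$, let $h_n$ be the maps from Lemma~\ref{lem:delta}~ii).

For i), it suffices to show that any subsequential limit $B$ has the same range as $B_0$. Along the subsequence, write $B_n=O_nB$ with orthogonal matrices $O_n\to I$. Then $\widetilde X_n=O_n^*X$ converges to $X$ pointwise. Its law converges in total variation, because $X$ has a density. By Lemma~\ref{lem:lusin}, $G(\widetilde X_n)-G(X)\to0$ in probability. Since $B_n^*X=B^*\widetilde X_n$, it follows that $G(\widetilde X_n)-h_n(B^*\widetilde X_n)\to0$ in probability. Convergence in total variation lets us replace $\widetilde X_n$ by $X$ in this statement. So $G(X)$ is a.s.\ a function of $B^*X$, and Assumption~\ref{ass:central} gives $\ran B=\ran B_0$.

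For ii), suppose on the contrary that $\delta_n=\dpr(B_n,B_0)>0$ and $\Delta_1(B_n)/\delta_n\to0$. We have
\[
    \delta_n^2=d^{-1}\|(I-B_nB_n^*)B_0\|_{\mathrm{HS}}^2\le\|(I-B_nB_n^*)B_0\|_{\mathrm{op}}^2 .
\]
So there is a unit vector $w_n\perp\ran B_n$ with $B_0^*w_n=\theta_na_n$, where $|a_n|=1$ and $\theta_n\ge\delta_n$. Pass to a subsequence with $a_n\to a$. Choose $\eps_n\downarrow0$ so slowly that $\Delta_1(B_n)=o(\eps_n\theta_n)$.

The function $h_n(B_n^*\,\cdot)$ is invariant under translation along $w_n$, and $G(x+\eps_nw_n)=G(x+\eps_n\theta_nB_0a_n)$. For compact $D\subset\Omega$ and large $n$, the lower bound on the density therefore gives
\[
    \int_D\|G(x+\eps_n\theta_nB_0a_n)-G(x)\|\,dx\le C_D\,\Delta_1(B_n)=o(\eps_n\theta_n).
\]
The map $G$ is locally integrable on $\Omega$. Testing these difference quotients against functions in $C_c^\infty(\Omega)$ shows that its distributional derivative in the direction $B_0a$ vanishes. As $\Omega$ is convex, $G(X)$ is a.s.\ a function of the projection of $X$ on $(B_0a)^\perp$. This subspace does not contain $\ran B_0$, which contradicts Assumption~\ref{ass:central}.

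For iii), put $S_0=B_0^*X$ and $m_n=\E[S_0\mid B_n^*X]$. Then $S_0=m_n+Z_n$, where $Z_n\sim\cN(0,\Sigma_n)$ is independent of $B_n^*X$. With $Z_n'$ an independent copy of $Z_n$,
\[
    \Delta_1(B_n)=\E\|g(m_n+Z_n)-g(m_n+Z_n')\| .
\]
The matrices $\Sigma_n$ are bounded. Along a subsequence with $\Sigma_n\to\Sigma_\infty$, the triple $(m_n,Z_n,Z_n')$ converges in law to a triple $(m_\infty,Z,Z')$ of independent Gaussian vectors. Both arguments of $g$ always have the law of $S_0$. Approximating $g$ in $L^1$ of that law by bounded continuous maps, we obtain $g(m_\infty+Z)=g(m_\infty+Z')$ a.s.

Suppose that $\ran\Sigma_\infty$ contains a vector $a\ne0$. For each real $r$, the laws of $Z+ra$ and $Z$ are equivalent, so $g(S_0+ra)=g(S_0)$ a.s. By Fubini's theorem, $g(S_0)$ is a.s.\ the Lebesgue-a.e.\ value of $g$ on the line $S_0+\R a$. It is thus a function of the projection of $S_0$ on $a^\perp$, which contradicts Assumption~\ref{ass:central}. Hence $\tr\Sigma_n\to0$.
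\end{proof}

\subsection{Consistency from convergence of the coupling}

Let $(X_i,Y_{1,i})$, $i\le n$, be independent copies of $(X,Y)$. Let $Y_{0,i}\sim\rho$ be independent of each other and of the data. An empirical coupling is given by random weights $\pi_{ij}\ge0$ whose row and column sums equal $1/n$. It defines the criterion
\[
    \widehat Q_n(B,u)=\int_0^{\bar t}\sum_{i,j}\pi_{ij}\bigl|Y_{1,j}-Y_{0,i}-u\bigl(t,B^*X_i,(1-t)Y_{0,i}+tY_{1,j}\bigr)\bigr|^2dt .
\]

\begin{Assumption}\label{ass:coupling}
The measures $\widehat\gamma_n=\sum_{i,j}\pi_{ij}\delta_{(X_i,Y_{0,i},X_j,Y_{1,j})}$ satisfy $W_2(\widehat\gamma_n,\gamma^\star)\pto0$.
\end{Assumption}

This does not restrict the law of the data. By \cite[Proposition~6.1]{ZB26}, under Assumption~\ref{ass:basic} there is a deterministic sequence $\eps_n\downarrow0$ for which it holds with the optimal weights for the cost
\[
    |X_i-X_j|^2+\eps_n|Y_{0,i}-Y_{1,j}|^2 .
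\]
That proposition also covers weights computed from slowly growing projections of the covariates. Restoring the unprojected covariates changes the coupling by $o_p(1)$ in $W_2$.

Let $\cU(K,\Lambda)$ be the class of all fields satisfying
\[
    |u(t,s,y)-u(t,s',y')|\le\Lambda|s-s'|+\frac Kt\,|y-y'| .
\]
Given a deterministic set $\cP_n$ of pairs $(B,u)$, put $A_n=\inf_{\cP_n}Q$. An \emph{approximate minimiser} is a pair $(\widehat B_n,\widehat u_n)\in\cP_n$ with
\[
    \widehat Q_n(\widehat B_n,\widehat u_n)\le\inf_{\cP_n}\widehat Q_n+r_n,\qquad0\le r_n\pto0 .
\]
Population quantities such as $\Delta_2(\widehat B_n)$ are evaluated with the estimator held fixed.

\begin{Theorem}[Consistency without regularity]\label{thm:main}
Let Assumptions~\ref{ass:basic}, \ref{ass:central} and~\ref{ass:coupling} hold. Let $E_n$ be increasing closed subspaces of $\cX$ with dense union; the choice $E_n=\cX$ is allowed. Take
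\[
    \cP_n=\St(E_n,d)\times\cU(K,\Lambda_n),\qquad K\ge K_\tau,\quad\Lambda_n\to\infty,\quad\Lambda_n^{\max\{d,2\}}=o(n).
\]
Then every sequence of approximate minimisers has the following properties.
\begin{enumerate}
\item $\Delta_2(\widehat B_n)\pto0$. Hence the mean squared $W_2$ distance between $\PP_{Y\mid X}$ and $\PP_{Y\mid\widehat B_n^*X}$ tends to zero in probability.
\item If $\cX=\R^p$ and $X$ has a density, then $\dpr(\widehat B_n,B_0)\pto0$.
\item If $X$ is Gaussian, the mean squared error of predicting $B_0^*X$ from $\widehat B_n^*X$ tends to zero in probability.
\end{enumerate}
The same conclusions hold for any deterministic subsets of these $\cP_n$ for which $A_n\to0$.
\end{Theorem}

\begin{proof}
\emph{Step 1: the full class has $A_n\to0$.} Fix $\eps>0$ and put $S_0=B_0^*X$. The element $T_X=g(S_0)$ is square integrable in the separable space $L^2(\rho;\cY)$. Take a dense sequence in its range, and replace $T_X$ by the nearest of the first $N$ terms. For large $N$ this gives optimal maps $T^1,\dots,T^N$ and a Borel map $j:\R^d\to\{1,\dots,N\}$ with
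\[
    \E|Y_1-T^{j(S_0)}(Y_0)|^2\le\eps^2 .
\]
Let $v_1,\dots,v_N$ be their velocities from Lemma~\ref{lem:velocity}. Let $\Pi$ be the projection onto a centred ball of radius $b$, chosen so that $\E|V-\Pi V|^2\le\eps^2$. Since $\Pi$ is $1$-Lipschitz, \eqref{eq:cancel} shows that the field $\Pi v_{j(s)}(t,y)$ has $Q^{1/2}\le(2+K_\tau)\eps$ at $B_0$.

Lipschitz maps are dense in $L^2$ of the law of $S_0$, and projection onto the simplex is Lipschitz. So there is a Lipschitz map $(\chi_1,\dots,\chi_N)$ from $\R^d$ to the simplex with
\[
    \E\Bigl(\sum_k|\chi_k(S_0)-\one\{j(S_0)=k\}|\Bigr)^2\le(\eps/b)^2 .
\]
The field $u(t,s,y)=\sum_k\chi_k(s)\Pi v_k(t,y)$ lies in $\cU(K_\tau,\Lambda)$ for some finite $\Lambda$, and $Q(B_0,u)^{1/2}\le(3+K_\tau)\eps$. There are $B_n\in\St(E_n,d)$ with $B_n\to B_0$, and $Q(B_n,u)\to Q(B_0,u)$ because $u$ is Lipschitz in $s$. Hence $A_n\to0$. The remaining steps use only this property and the inclusion $\cP_n\subseteq\St(\cX,d)\times\cU(K,\Lambda_n)$.

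\emph{Step 2: the coupling approaches the graph of $T$.} Put
\begin{equation}\label{eq:kappa}
    \kappa_n^2=\sum_{i,j}\pi_{ij}|Y_{1,j}-T_{X_i}(Y_{0,i})|^2 .
\end{equation}
Choose a bounded Lipschitz map $H:\cX\times\cY\to\cY$ with $\E|H(X,Y_0)-Y_1|^2\le\eps^2$. The function $|y_1-H(x_0,y_0)|$ is Lipschitz, and its $L^2(\gamma^\star)$ norm is at most $\eps$. Therefore
\[
    \kappa_n\le\eps+(1+\Lip H)\,W_2(\widehat\gamma_n,\gamma^\star)+\Bigl(\frac1n\sum_i|H(X_i,Y_{0,i})-T_{X_i}(Y_{0,i})|^2\Bigr)^{1/2}.
\]
By the law of large numbers, the right-hand side is at most $2\eps+o_p(1)$. Thus $\kappa_n\pto0$.

\emph{Step 3: reduction to independent observations.} Let $V_i=T_{X_i}(Y_{0,i})-Y_{0,i}$, and define
\[
    \widetilde Q_n(B,u)=\int_0^{\bar t}\frac1n\sum_i|V_i-u(t,B^*X_i,Y_{0,i}+tV_i)|^2dt .
\]
Replacing $Y_{1,j}$ by $T_{X_i}(Y_{0,i})$ moves the response argument of $u$ by $t$ times their distance. This cancels the factor $1/t$ in the Lipschitz constant. By Minkowski's inequality, each of $\widehat Q_n^{1/2}$ and $\widetilde Q_n^{1/2}$ is at most the other plus $(1+K)\kappa_n$, everywhere on $\cP_n$.

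Choose deterministic $(B_n^\circ,u_n^\circ)\in\cP_n$ with $Q(B_n^\circ,u_n^\circ)\le A_n+1/n$. Since $\E\widetilde Q_n=Q$, Markov's inequality gives $\widetilde Q_n(B_n^\circ,u_n^\circ)\pto0$. Consequently,
\[
    \widetilde Q_n(\widehat B_n,\widehat u_n)^{1/2}\le\widetilde Q_n(B_n^\circ,u_n^\circ)^{1/2}+r_n^{1/2}+2(1+K)\kappa_n\pto0 .
\]

\emph{Step 4: the truncated population loss.} Fix $t_0\in(0,\bar t\,)$. For $t\ge t_0$ and $u\in\cU(K,\Lambda_n)$, consider the function
\[
    (s,y,w)\mapsto1\wedge|w-u(t,s,y+tw)| .
\]
It is $\Lambda_n$-Lipschitz in $s$ and $(1+K+K/t_0)$-Lipschitz in $(y,w)$. By Lemma~\ref{lem:ulln}, its sample mean at $(B^*X_i,Y_{0,i},V_i)$ differs from its expectation by $o_p(1)$, uniformly in $t\ge t_0$, $B$ and $u$. Integrating over $t$ and using the Cauchy--Schwarz inequality,
\[
    q(\widehat B_n,\widehat u_n)\le t_0+\widetilde Q_n(\widehat B_n,\widehat u_n)^{1/2}+o_p(1).
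\]
As $t_0$ is arbitrary, $q(\widehat B_n,\widehat u_n)\pto0$.

Case i) of Theorem~\ref{thm:qual} applies if $\dim\cY<\infty$, and case ii) applies otherwise. That theorem holds for every deterministic sequence. So for each $\eps>0$ there is $\delta>0$ such that $q(B,u)\le\delta$ implies $\Delta_2(B)\le\eps$ on all the sets $\cP_n$. This proves i). Parts ii) and iii) follow in the same way from Proposition~\ref{prop:subspace}, since $\Delta_1\le\Delta_2$.
\end{proof}

Part i) uses only the sufficiency of $B_0^*X$, and not its minimality. The theorem applies to model FF4 of \cite{ZB26}, in which a Wiener noise is multiplied by a linear functional of a Wiener covariate. Its conditional laws are singular with respect to the source, and the authors note that their theory does not cover it.

For an infinite-dimensional covariate, part iii) cannot be strengthened to convergence in $\dpr$. To see this, take $E_n=\cX$ and $\alpha_n=\Lambda_n^{-1/2}$. Let $(B,u)$ be an approximate minimiser over $\St(\cX,d)\times\cU(K,\Lambda_n^{1/2})$. Its criterion is $o_p(1)$ by Step~3. Choose $F\in\St(\cX,d)$ with range orthogonal to $\ran B$, to $\ran B_0$ and to all the $X_i$. The pair
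\[
    B'=\alpha_nB+(1-\alpha_n^2)^{1/2}F,\qquad u'(t,s,y)=u(t,s/\alpha_n,y)
\]
lies in $\cP_n$ and has the same empirical criterion. It is therefore an approximate minimiser, although $\dpr(B',B_0)^2\ge1-\alpha_n^2\to1$.

\subsection{Arbitrary velocity classes}

If uniform convergence of the criterion is assumed, as in \cite{ZB26}, then under Assumption~\ref{ass:dom} the fields need no regularity at all.

\begin{Theorem}[Borel velocities and a margin condition]\label{thm:general}
Let Assumptions~\ref{ass:basic}, \ref{ass:dom} and~\ref{ass:central} hold. Let $\cP_n$ be any sets of pairs $(B,u)$ on which $Q$ is finite, and let $\widehat Q_n$ be any random criterion. For an approximate minimiser, put
\[
    e_n=\sup_{\cP_n}|\widehat Q_n-Q|,\qquad a_n=A_n+2e_n+r_n .
\]
\begin{enumerate}
\item If $a_n\pto0$, then $\Delta_2(\widehat B_n)\pto0$.
\item Let $\cX=\R^p$ and $a_n\pto0$. Then $\dpr(\widehat B_n,B_0)\pto0$ if $X$ has a density. The same is true if $\cP_n=\St(\R^p,d)\times\{u^\theta:\theta\in\Theta\}$, where $\Theta$ is compact and $Q$ is lower semicontinuous in $(B,\theta)$.
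\item Let $\cY=\R^m$, let $\rho$ be Gaussian, and let $X$ have a density as in Proposition~\ref{prop:subspace}~ii). There is $c>0$, depending only on the law of $(X,Y)$, on $\rho$ and on $\tau$, such that
\[
    Q(B,u)\ge c\,\dpr(B,B_0)^2\qquad\text{for every }B\in\St(\R^p,d)\text{ and every field }u .
\]
In particular, $\dpr(\widehat B_n,B_0)\le(a_n/c)^{1/2}$ for every $n$.
\end{enumerate}
\end{Theorem}

\begin{proof}
The definitions give
\[
    Q(\widehat B_n,\widehat u_n)\le\widehat Q_n(\widehat B_n,\widehat u_n)+e_n\le\inf_{\cP_n}\widehat Q_n+r_n+e_n\le a_n .
\]
Part i) follows from Theorem~\ref{thm:qual}, and the first assertion of ii) then follows from Proposition~\ref{prop:subspace}. For the second assertion, fix $\delta>0$ such that the compact set $\{(B,\theta):\dpr(B,B_0)\ge\delta\}$ is nonempty. The criterion $Q$ attains its minimum there. This minimum is positive by Theorem~\ref{thm:qual} and Assumption~\ref{ass:central}, so it exceeds $a_n$ with probability tending to one. Part iii) combines \eqref{eq:sqrt} with Proposition~\ref{prop:subspace}~ii).
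\end{proof}

The compact case of ii) contains Theorem~6.1 of \cite{ZB26} without its Lipschitz condition. Applied to the projected covariate, it also contains their Theorem~6.2. Gaussian Sobolev admissibility is no longer needed there, and $L^r$ compression is reduced to absolute continuity at a single time.

\section{Sharpness of the results}\label{sec:sharp}

\subsection{The exponent and the dimension}

\begin{Proposition}\label{prop:sharp}
\begin{enumerate}
\item The power $1/2$ in \eqref{eq:sqrt} cannot be increased, and the power $2$ in Theorem~\ref{thm:general}~iii) cannot be decreased.
\item Let $\rho=\cN(0,I_m)$. For every $m$ there are a law with $|Y|\le1$, a representation $R$ and a field $u$ such that
\[
    \E\,W_1\bigl(\PP_{Y\mid X},\PP_{Y\mid R(X)}\bigr)\ge\frac16,\qquad Q(R,u)\le\frac5{2\tau^2\sqrt m}.
\]
Hence the factor $m^{1/4}$ in \eqref{eq:intro} is of optimal order.
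\end{enumerate}
\end{Proposition}

\begin{proof}
For i), take $X\sim\cN(0,I_2)$, $\nu_x=\cN(x^{(1)},1)$ and $\rho=\cN(0,1)$, so that $V=X^{(1)}$. Let $B=(\cos\alpha,\sin\alpha)^T$ with $\alpha>0$ small, and let $u(t,s,y)=s$. Then $Q(B,u)\le\alpha^2$ and $\dpr(B,B_0)=\sin\alpha$. Comparing conditional means shows that the expected $W_1$ distance, and hence $\Delta_1(B)$, is at least $\sqrt{2/\pi}\,\sin\alpha$. Let $\alpha\downarrow0$.

For ii), let $X$ be uniform on $\{0,1\}$, let $R$ be constant, and put
\[
    T_x(y)=m^{-1/2}\bigl(\one\{y_k>x\}\bigr)_{k\le m}.
\]
These maps are gradients of convex functions, so they are optimal. The two conditional means are at distance $\PP(0<\cN(0,1)\le1)>1/3$, which gives the first inequality. Given $X=x$, the exact velocity is
\[
    v_x(t,z)=\frac{m^{-1/2}(\one\{z_k>(1-t)x\})_{k\le m}-z}{1-t},
\]
and $|v_0-v_1|\le1/\tau$ everywhere. Let $u=v_1$ when some coordinate of $z$ lies in $I_t=(0,tm^{-1/2}]$, and let $u=v_0$ otherwise.

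If $X=0$, no coordinate of $Y_t$ lies in $I_t$, so $u$ is exact. If $X=1$, the $k$th coordinate of $Y_t$ lies in $I_t$ whenever that of $Y_0$ does. These $m$ events are independent, and each has probability at least $tm^{-1/2}/5$. Hence
\[
    Q(R,u)\le\frac1{2\tau^2}\int_0^\infty e^{-t\sqrt m/5}\,dt=\frac5{2\tau^2\sqrt m}.\qedhere
\]
\end{proof}

\subsection{The Lipschitz threshold in infinite dimensions}

Lipschitz constants of order $1/t$ are needed to represent the true velocity. For a $\{0,1\}$-valued response and a Gaussian source on $\R$, the velocity changes by $1$ across a gap of width $t$ in the support of $\mu_t^x$. The next theorem shows that, in infinite dimensions, no larger order can be allowed.

\begin{Theorem}[Failure beyond order $1/t$]\label{thm:counter}
Let $\dim\cY=\infty$, and let $\rho$ be any centred nondegenerate Gaussian measure. Let $\omega:(0,\bar t\,]\to[6K_\tau,\infty)$ satisfy $\omega(t)\to\infty$ as $t\downarrow0$. There are a law satisfying Assumptions~\ref{ass:basic} and~\ref{ass:central}, with $X\sim\cN(0,I_2)$ and $d=1$, and a field $u$ that does not depend on $s$, such that
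\[
    \Lip u(t,\cdot)\le\omega(t)/t\quad\text{for all }t,\qquad Q(B,u)=0\quad\text{for all }B .
\]
Under Assumption~\ref{ass:coupling}, also $\widehat Q_n(B,u)\pto0$. Thus the direction orthogonal to the central subspace is an approximate minimiser over any class containing $u$.
\end{Theorem}

\begin{proof}
\emph{The law.} Choose $\bar t=t_0>t_1>\cdots\downarrow0$ such that $\omega\ge6K_\tau2^j$ on $(0,t_j]$, and put $a_j=2^{-j}$ for $j\ge0$. The covariance eigenvalues of $\rho$ tend to zero. So there are orthonormal eigenvectors $f_j$ whose eigenvalues $b_j^2$ satisfy $0<b_j\le t_{j+1}a_j/2$. Define
\[
    T^0(y)=\sum_{j\ge0}2a_j\bigl\lfloor\langle y,f_j\rangle/b_j\bigr\rfloor f_j,\qquad h=\sum_{j\ge0}a_jf_j,\qquad T^1=T^0+h .
\]
Under $\rho$, each $\langle y,f_j\rangle/b_j$ is standard normal, so $T^0\in L^2(\rho;\cY)$. In the eigenbasis, both maps act coordinate by coordinate through nondecreasing functions. The quadratic cost is a sum over coordinates, so both maps are optimal.

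Put $\iota=\one\{X^{(1)}>0\}$, and let the conditional law of $Y$ given $X$ be $T^\iota_\#\rho$. Then $X^{(1)}$ is sufficient. Since $\E[Y\mid X]$ equals a constant plus $\iota h$, every sufficient subspace determines $\iota$, and hence contains the first coordinate axis. This verifies Assumption~\ref{ass:central}.

\emph{The field.} Let $v_0$ be the velocity of $T^0$ from Lemma~\ref{lem:velocity}. Then $v_1(t,z)=v_0(t,z-th)+h$ is a velocity for $T^1$. Both are $K_\tau/t$-Lipschitz. Since $|h|^2=4/3$,
\[
    |v_1-v_0|\le(1+K_\tau)|h|\le\tfrac52K_\tau .
\]
For $t\in(t_{j+1},t_j]$, consider the periodic set
\[
    D_t=\bigl((1-t)b_j+2ta_j\bigr)\mathbb{Z}+[0,(1-t)b_j]\subset\R .
\]
Splitting $\langle Y_0,f_j\rangle/b_j$ into its integer and fractional parts shows that $\langle Y_t,f_j\rangle\in D_t+\iota\,ta_j$. The distance between $D_t$ and $D_t+ta_j$ is at least $ta_j-b_j\ge ta_j/2$. Therefore the function
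\[
    \chi(t,z)=1\wedge\frac{2\operatorname{dist}(\langle z,f_j\rangle,D_t)}{ta_j}
\]
satisfies $\chi(t,Y_t)=\iota$ a.s. It is Borel, and it is $2^{j+1}/t$-Lipschitz in $z$. Put $u=(1-\chi)v_0+\chi v_1$. Then $u(t,Y_t)=V$ a.s., so $Q(B,u)=0$ for all $B$. Moreover,
\[
    t\Lip u(t,\cdot)\le K_\tau+\tfrac52K_\tau2^{j+1}\le6K_\tau2^j\le\omega(t).
\]

\emph{The empirical criterion.} Step~2 of the proof of Theorem~\ref{thm:main} shows that $\kappa_n\pto0$, with $\kappa_n$ as in \eqref{eq:kappa}. Fix $k\ge1$. Consider a term of $\widehat Q_n$, and let $e$ be the distance between its endpoint and the optimal image of its starting point. For $t>t_k$, the Lipschitz bound on $u$ shows that the residual is at most $(1+6K_\tau2^k)e$. For $t\le t_k$, we compare $u$ with $v_\iota$ and use \eqref{eq:cancel}, which bounds the residual by $(1+K_\tau)e+\frac52K_\tau$. Hence
\[
    \widehat Q_n(B,u)^{1/2}\le(1+6K_\tau2^k)\kappa_n+\tfrac52K_\tau t_k^{1/2}.
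\]
Let $n\to\infty$ and then $k\to\infty$.
\end{proof}

\section{Conclusion}\label{sec:concl}

SDR-COT identifies sufficient reductions because its conditional interpolations share a source. For Euclidean responses this forces them to overlap, and any Borel field may be used. For Hilbert-valued responses it only forces them to come close, and the field must not be able to resolve distances much smaller than $t$. The bound $K/t$ meets this requirement. It also accommodates every conditional law, and it makes the criterion stable under errors in the coupling.

We have not obtained a rate in $n$. Theorem~\ref{thm:general} turns a bound on the criterion into a bound on the subspace error, but a rate for the criterion also needs a rate for the empirical coupling. The margin constant in that theorem depends on the law and is not explicit. The relaxation parameter is inherited from \cite{ZB26}, where its choice depends on the law, and the structural dimension is assumed known. A version of Theorem~\ref{thm:quant} for $K/t$-Lipschitz fields on a Hilbert space also remains open.

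\appendix
\section{Auxiliary lemmas}\label{app}

\begin{Lemma}\label{lem:lusin}
Let $Z_n\to Z$ in probability in a Polish space, and suppose that the laws converge in total variation. Then $f(Z_n)\to f(Z)$ in probability for every Borel map $f$ into a separable metric space.
\end{Lemma}

\begin{proof}
By Lusin's theorem, there is a compact set $C$ with $\PP(Z\notin C)\le\eps$ on which $f$ is uniformly continuous. For large $n$ we have $\PP(Z_n\notin C)\le2\eps$. The conclusion follows by restricting to the event that both points lie in $C$, and letting $\eps\downarrow0$.
\end{proof}

\begin{Lemma}\label{lem:ulln}
Let $(X_i,Z_i)$ be independent copies of $(X,Z)$, where $\E|X|^2<\infty$ and $Z$ takes values in a separable Hilbert space $\mathcal Z$. Fix $L<\infty$, and let $\Lambda_n\ge1$ satisfy $\Lambda_n^{\max\{d,2\}}=o(n)$. Let $\mathcal F_n$ consist of the functions $f:\R^d\times\mathcal Z\to[0,1]$ with
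\[
    |f(s,z)-f(s',z')|\le\Lambda_n|s-s'|+L|z-z'| .
\]
Then
\[
    \sup_{f\in\mathcal F_n}\ \sup_{B\in\St(\cX,d)}\Bigl|\frac1n\sum_{i=1}^nf(B^*X_i,Z_i)-\E f(B^*X,Z)\Bigr|\pto0 .
\]
\end{Lemma}

\begin{proof}
Fix $\eps>0$. Choose $b<\infty$ and a compact set $C\subset\mathcal Z$ such that $\PP(|X|>b\text{ or }Z\notin C)\le\eps$. The set $D=\{|s|\le b\}\times C$ can be split into $O(\Lambda_n^d)$ cells, on each of which every $f\in\mathcal F_n$ oscillates by at most $\eps$. Group the functions according to their values, rounded to a multiple of $\eps$, at one point of each cell, and keep one function from each group. This gives $\mathcal F_n'\subset\mathcal F_n$ with $\log|\mathcal F_n'|\le c_\eps\Lambda_n^d$, such that every $f\in\mathcal F_n$ is within $3\eps$ on $D$ of a member of $\mathcal F_n'$. Since $|B^*X|\le|X|$, passing to $\mathcal F_n'$ changes the supremum by at most $8\eps+o_p(1)$.

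We use Maurer's contraction inequality \cite{Mau16}. It states that, for $\Lambda$-Lipschitz functions $h_i:\R^d\to\R$, a bounded set $\mathcal A\subset(\R^d)^n$ and independent random signs $\epsilon_i$ and $\epsilon_{ik}$,
\[
    \E\sup_{a\in\mathcal A}\sum_i\epsilon_ih_i(a_i)\le\sqrt2\,\Lambda\,\E\sup_{a\in\mathcal A}\sum_{i,k}\epsilon_{ik}a_{ik}.
\]
Fix $f\in\mathcal F_n'$. By symmetrisation and this inequality, the expected supremum over $B$ of either one-sided deviation is at most
\[
    \frac{2\sqrt2\,\Lambda_n}n\sum_{k=1}^d\E\Bigl|\sum_i\epsilon_{ik}X_i\Bigr|\le2\sqrt2\,d\,\Lambda_n\Bigl(\frac{\E|X|^2}n\Bigr)^{1/2}\longrightarrow0 .
\]
By the bounded-differences inequality, each such supremum exceeds its mean by $\eps$ with probability at most $e^{-2n\eps^2}$. A union bound over $\mathcal F_n'$ gives total probability at most $2\exp(c_\eps\Lambda_n^d-2n\eps^2)$, which tends to zero. The supremum in the statement is therefore at most $9\eps+o_p(1)$, and $\eps$ is arbitrary.
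\end{proof}

\end{document}
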